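\documentclass[10pt]{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ebb}{\mathbb{E}}

\title{A Short Convergence Analysis of Generalized Stochastic Gradient Descent with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The generalized stochastic gradient descent with momentum (SGDM) method of Wang and Yurtsever contains the heavy-ball, Nesterov, and quasi-hyperbolic schemes. Its convergence theory consists of five separately proved theorems for smooth convex and nonconvex objectives. We derive all five from two elementary one-step inequalities, with no additional assumptions and no loss in the constants. For convex problems, one inequality covers constant and time-varying parameters, with or without noise. For nonconvex problems, one two-term Lyapunov function gives both the stationarity bound and the linear rate under the Polyak--\L{}ojasiewicz condition. The proofs never compare consecutive gradients or unroll the momentum recursion. They also give sharper results: for example, the contraction factor $1-\mu\alpha/18$ at effective step size $\alpha$ becomes $1-\mu\alpha$, as for plain SGD.
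\end{abstract}

\section{Introduction}
This paper concerns the stochastic minimization problem
\begin{equation}\label{eq:prob}
    \min_{x\in\rbb^d} f(x):=\ebb_{\xi}[\ell(x;\xi)],
\end{equation}
in which $f$ has a Lipschitz gradient and is accessed through unbiased gradient estimates of bounded variance. In practice, \eqref{eq:prob} is often solved by stochastic gradient descent (SGD) with the momentum of \citet{polyak} or \citet{nesterov83}.

Two lines of analysis for such methods are relevant here. The first writes the accelerated method with three coupled sequences, and gives optimal rates for convex objectives when the parameters vary with time \citep{lan,gl}. The second keeps the momentum constant and follows an auxiliary point that moves by plain gradient steps \citep{gfj,yang,yu}. In nonconvex problems one must then control the distance from this point to the iterate. \citet{lgy} do so with a Lyapunov function involving all past steps, and \citet{defazio} with a three-term function. Two-term functions appear in the almost sure analyses of \citet{ly} and \citet{qmm}.

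Recently, \citet{wy}, abbreviated WY below, analyzed a three-parameter family that contains the usual momentum schemes. Their main result is a convergence theory stated in five parts. WY Theorems 1 and 2 treat convex objectives with constant parameters, for stochastic and exact gradients respectively. WY Theorem 3 treats time-varying parameters. WY Theorems 4 and 5 treat nonconvex objectives, without and with the Polyak--\L{}ojasiewicz (PL) condition. Each part has its own proof. The first two estimate inner products of consecutive gradients. The last two expand the momentum over the whole history, and the PL proof also needs a history-dependent Lyapunov function and a chain of estimates on two auxiliary constants.

We prove all five theorems without these steps. The contributions are the following.
\begin{itemize}
    \item[1).] For convex problems, we give one inequality with a free weight $\rho$ (Lemma~\ref{lem:cvx}). Taking $\rho$ to be the momentum parameter proves WY Theorems 1 and 2 together, and taking $\rho=1$ proves WY Theorem 3.
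    \item[2).] For nonconvex problems, we choose the weight in a two-term Lyapunov function so that its decrease controls both the squared gradient at the iterate and, under the PL condition, the Lyapunov function itself (Lemma~\ref{lem:nc}). WY Theorems 4 and 5 then take a few lines each.
    \item[3).] All five statements are obtained under weaker step size conditions. In particular, the convex step size region that WY obtain for exact gradients remains valid under noise. Under the PL condition, the rate constant and the noise term both improve by a factor of at least $18$.
\end{itemize}
The tools are classical, and Remarks~\ref{rem:credit-cvx} and~\ref{rem:credit-nc} identify their sources. For WY Theorem 3 taken alone, our proof is the argument of \citet{gl} after a change of variables, and we do not claim to shorten that argument. The gain there is that the same lemma also settles the constant-parameter case.

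Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:alg} rewrites the method. Section~\ref{sec:cvx} handles convex objectives, Section~\ref{sec:nc} handles nonconvex ones, and Section~\ref{sec:concl} closes the paper. A remark after each theorem recalls the corresponding statement of WY and checks that it follows.

\section{Preliminary}\label{sec:prelim}
All norms are Euclidean. We assume that $f^*:=\inf f$ is finite and write $F:=f-f^*\ge 0$. The function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz, where $L>0$. We use two textbook facts \citep[Lemma 1.2.3 and Theorem 2.1.5]{nesterov04}. Every $L$-smooth $f$ satisfies
\begin{equation}\label{eq:smooth}
    f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2,\quad\forall x,y\in\rbb^d.
\end{equation}
If $f$ is also convex and has a minimizer $x^*$, then
\begin{equation}\label{eq:coco}
    F(x)\le\langle\nabla f(x),x-x^*\rangle-\frac1{2L}\|\nabla f(x)\|^2,\quad\forall x\in\rbb^d.
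\end{equation}
The initial point $x_1$ and all parameters are deterministic. We denote by $g_k$ the gradient estimate at the $k$th iterate $x_k$, and by $\ebb_k$ the expectation conditional on everything that precedes the drawing of $g_k$.

\section{Generalized SGDM Method}\label{sec:alg}
Starting from $x_1\in\rbb^d$ and $m_0=0$, the method of WY is
\begin{equation}\label{alg}\tag{G-SGDM}
    m_k=\beta_km_{k-1}+(1-\beta_k)g_k,\qquad x_{k+1}=x_k-\gamma_kg_k-\eta_km_k,
\end{equation}
with $\gamma_k\ge0$ and $\beta_k,\eta_k\in\rbb$. As in WY, we suppose that some sequence $\theta_k\in(0,1]$ satisfies
\begin{equation}\label{eq:theta}
    \beta_k\eta_k=\theta_{k+1}\Big(\frac1{\theta_k}-1\Big)\eta_{k-1},\quad\forall k\ge2,
\end{equation}
and we define the effective step sizes
\[
    \alpha_k:=\gamma_k+\frac{(1-\beta_k)\eta_k}{\theta_{k+1}}.
\]
By \emph{constant parameters} we mean $\beta_k\equiv\beta\in[0,1)$, $\gamma_k\equiv\gamma$, and $\eta_k\equiv\eta$. In that case \eqref{eq:theta} is no restriction: we take $\theta_k\equiv1-\beta$, which gives $\alpha_k\equiv\alpha:=\gamma+\eta$.

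The next lemma puts \eqref{alg} in the three-sequence form of \citet{gl}. The identity is known: it underlies WY Lemmas 1 and 2, and related equivalences appear in \citet{qhm} and \citet{morwani}.
\begin{lemma}\label{lem:form}
Under \eqref{eq:theta}, define $y_k$ and $v_k$ by
\begin{equation}\label{eq:yv}
    y_1=x_1,\qquad y_{k+1}=x_k-\gamma_kg_k,\qquad x_k=(1-\theta_k)y_k+\theta_kv_k.
\end{equation}
Then $v_1=x_1$ and $v_{k+1}=v_k-\alpha_kg_k$ for all $k\ge1$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:form}]
Since $x_{k+1}-y_{k+1}=-\eta_km_k$, we have
\begin{align*}
    v_{k+1}&=y_{k+1}+\frac{x_{k+1}-y_{k+1}}{\theta_{k+1}}=x_k-\gamma_kg_k-\frac{\eta_k}{\theta_{k+1}}m_k,\\
    v_k&=x_k+\Big(\frac1{\theta_k}-1\Big)(x_k-y_k)=x_k-\frac{\eta_k}{\theta_{k+1}}\beta_km_{k-1}.
\end{align*}
The last equality uses \eqref{eq:theta} if $k\ge2$, and $x_1-y_1=m_0=0$ if $k=1$. Subtract the two lines and use $m_k-\beta_km_{k-1}=(1-\beta_k)g_k$.
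\end{proof}

The vector $m_k$ plays no further role. Our standing assumption is the same as that of WY.
\begin{assumption}\label{ass}
The function $f$ is $L$-smooth, and for all $k\ge 1$ we have $\ebb_k[g_k]=\nabla f(x_k)$ and $\ebb_k\|g_k-\nabla f(x_k)\|^2\le\sigma^2$.
\end{assumption}
By induction the iterates are square integrable, so all expectations below are finite. The points $x_k,y_k,v_k$ are determined before $g_k$ is drawn. For any such point $z$ and any $\tau\in\rbb$, Assumption~\ref{ass} and \eqref{eq:smooth} give the two usual SGD estimates
\begin{align}
    \ebb_k\|z-\tau g_k\|^2&\le\|z-\tau\nabla f(x_k)\|^2+\tau^2\sigma^2,\label{eq:step-norm}\\
    \ebb_kF(z-\tau g_k)&\le F(z)-\tau\langle\nabla f(z),\nabla f(x_k)\rangle+\frac{L\tau^2}2\big(\|\nabla f(x_k)\|^2+\sigma^2\big).\label{eq:step-f}
\end{align}

\section{Convergence for Convex Problems}\label{sec:cvx}
Here $f$ is convex with a minimizer $x^*$. Put $R:=\|x_1-x^*\|$ and $D_k:=\ebb\|v_k-x^*\|^2$, so that $D_1=R^2$. Both theorems of this section come from summing the following inequality.
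\begin{lemma}\label{lem:cvx}
Suppose that Assumption~\ref{ass} and \eqref{eq:theta} hold, that $\alpha_k>0$, and that $\rho\ge0$ satisfies
\begin{equation}\label{eq:rho}
    \theta_k\Big(\alpha_k-\frac1L\Big)\le\rho\gamma_k(2-L\gamma_k).
\end{equation}
Then
\begin{equation}\label{eq:cvx}
    (1-\rho)\ebb F(x_k)+\rho\,\ebb F(y_{k+1})\le(1-\theta_k)\ebb F(y_k)+\frac{\theta_k}{2\alpha_k}(D_k-D_{k+1})+\frac{\theta_k\alpha_k+\rho L\gamma_k^2}2\sigma^2.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:cvx}]
Let $b:=\nabla f(x_k)$. By \eqref{eq:yv}, $(1-\theta_k)(x_k-y_k)+\theta_k(x_k-x^*)=\theta_k(v_k-x^*)$. Hence the convexity bound $F(x_k)-F(y_k)\le\langle b,x_k-y_k\rangle$ and \eqref{eq:coco} at $x_k$, averaged with weights $1-\theta_k$ and $\theta_k$, give
\[
    F(x_k)-(1-\theta_k)F(y_k)\le\theta_k\langle b,v_k-x^*\rangle-\frac{\theta_k}{2L}\|b\|^2.
\]
Next, \eqref{eq:step-norm} with $(z,\tau)=(v_k-x^*,\alpha_k)$ and \eqref{eq:step-f} with $(z,\tau)=(x_k,\gamma_k)$ read
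\begin{align*}
    \langle b,v_k-x^*\rangle&\le\frac{\|v_k-x^*\|^2-\ebb_k\|v_{k+1}-x^*\|^2}{2\alpha_k}+\frac{\alpha_k}2\big(\|b\|^2+\sigma^2\big),\\
    \ebb_kF(y_{k+1})-F(x_k)&\le-\gamma_k\|b\|^2+\frac{L\gamma_k^2}2\big(\|b\|^2+\sigma^2\big).
\end{align*}
Add these three inequalities with weights $1$, $\theta_k$, and $\rho$. The total coefficient of $\|b\|^2$ is nonpositive by \eqref{eq:rho}, so taking expectations gives \eqref{eq:cvx}.
\end{proof}

\subsection{Ergodic Convergence with Constant Parameters}
For constant parameters, the weight $\rho=\beta$ makes the terms $F(y_k)$ telescope.
\begin{theorem}\label{thm:const}
Suppose that $f$ is convex and Assumption~\ref{ass} holds. Run \eqref{alg} with constant parameters such that
\begin{equation}\label{eq:const-lr}
    0<\alpha=\gamma+\eta\le\frac1L+\frac{\beta\gamma(2-L\gamma)}{1-\beta}.
\end{equation}
Then for every $t\ge1$ the average $\bar x_t:=\frac1t\sum_{k=1}^tx_k$ satisfies
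\[
    \ebb F(\bar x_t)\le\frac{R^2}{2\alpha t}+\frac{\beta F(x_1)}{(1-\beta)t}+\Big(\alpha+\frac{\beta L\gamma^2}{1-\beta}\Big)\frac{\sigma^2}2.
\]
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:const}]
For $\theta_k=1-\beta$ and $\rho=\beta$, condition \eqref{eq:rho} is the upper bound in \eqref{eq:const-lr}. Dividing \eqref{eq:cvx} by $1-\beta$ gives
\[
    \ebb F(x_k)\le\frac{D_k-D_{k+1}}{2\alpha}+\frac\beta{1-\beta}\ebb\big[F(y_k)-F(y_{k+1})\big]+\Big(\alpha+\frac{\beta L\gamma^2}{1-\beta}\Big)\frac{\sigma^2}2.
\]
Average over $k=1,\dots,t$ and apply Jensen's inequality.
\end{proof}

\begin{remark}[WY Theorems 1 and 2]
Both theorems assume $\gamma\le1/L$, so that $2-L\gamma\ge1$ and $L\gamma^2\le\gamma$. WY Theorem 1 assumes $0<\alpha\le1/L$, and its bound is ours with $L\gamma^2$ replaced by $3\gamma$. WY Theorem 2 assumes $\sigma=0$ and $-\gamma<\eta\le\frac1L+\frac{2\beta-1}{1-\beta}\gamma$, that is, $0<\alpha\le\frac1L+\frac{\beta\gamma}{1-\beta}$. Its bound is ours plus $\frac{\beta\gamma\|\nabla f(x_1)\|^2}{2(1-\beta)t}$. Condition \eqref{eq:const-lr} holds in each case, so Theorem~\ref{thm:const} implies both.
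\end{remark}

\subsection{Accelerated Convergence with Time-varying Parameters}
The weight $\rho=1$ removes $F(x_k)$ from \eqref{eq:cvx} and leaves a recursion for $F(y_k)$. For $\theta_k\in(0,1)$ and $\alpha_k>0$, set
\[
    \Theta_0:=1,\qquad\Theta_k:=(1-\theta_k)\Theta_{k-1},\qquad p_k:=\frac{\theta_k}{2\alpha_k\Theta_k}.
\]
\begin{theorem}\label{thm:vary}
Suppose that $f$ is convex, Assumption~\ref{ass} holds, and \eqref{eq:theta} holds with $\theta_k\in(0,1)$. Assume for all $k\ge1$ that
\begin{equation}\label{eq:vary-lr}
    \alpha_k>0,\qquad\theta_k\Big(\alpha_k-\frac1L\Big)\le\gamma_k(2-L\gamma_k),\qquad p_{k+1}\le p_k.
\end{equation}
Then for every $t\ge1$,
\[
    \ebb F(y_t)\le\Theta_{t-1}\Big(F(x_1)+p_1R^2+\sigma^2\sum_{k=1}^{t-1}\frac{\theta_k\alpha_k+L\gamma_k^2}{2\Theta_k}\Big).
\]
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:vary}]
Take $\rho=1$ in \eqref{eq:cvx}, divide by $\Theta_k$, and use $p_{k+1}\le p_k$:
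\[
    \frac{\ebb F(y_{k+1})}{\Theta_k}+p_{k+1}D_{k+1}\le\frac{\ebb F(y_k)}{\Theta_{k-1}}+p_kD_k+\frac{\theta_k\alpha_k+L\gamma_k^2}{2\Theta_k}\sigma^2.
\]
Sum over $k=1,\dots,t-1$.
\end{proof}

\begin{remark}[WY Theorem 3]
That theorem has the same conclusion, its constant $\Phi_1$ being $F(x_1)+p_1R^2$. Written in terms of $\alpha_k$, its three step size hypotheses are
\[
    \alpha_k>0,\qquad 2-L\gamma_k-\frac{\theta_k\alpha_k}{\gamma_k}\ge0,\qquad\frac{\theta_k}{\theta_{k+1}\alpha_k}\ge\frac1{(1-\theta_{k+1})\alpha_{k+1}}.
\]
Multiplying the second by $\gamma_k$ and the third by $\theta_{k+1}/(2\Theta_k)$ shows that they imply \eqref{eq:vary-lr}. Our conditions also admit the heavy-ball case $\gamma_k=0$.
\end{remark}

Applied to the schedule of WY Corollary 1, Theorem~\ref{thm:vary} gives the accelerated rates.
\begin{corollary}\label{cor}
Suppose that $f$ is convex and Assumption~\ref{ass} holds. Let $\gamma_k\equiv\gamma\in(0,1/L]$ and
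\[
    (1-\beta_k)\eta_k=\frac{(k+1)L\gamma^2-2\gamma}{k+3}\quad(k\ge1),\qquad\beta_k\eta_k=\frac{k\,\eta_{k-1}}{k+3}\quad(k\ge2).
\]
Fix $t\ge1$ and $C>0$, and choose $\gamma$ by $L\gamma^2=\min\{1/L,\,C/(\sigma t^{3/2})\}$, with $\gamma=1/L$ if $\sigma=0$. Then
\[
    \ebb F(y_t)\le\frac{2(F(x_1)+LR^2)}{t(t+1)}+\frac\sigma{\sqrt t}\Big(\frac{2R^2}C+C\Big).
\]
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor}]
The choice $\theta_k=\frac2{k+2}$ satisfies \eqref{eq:theta} and gives $\alpha_k=\frac{k+1}2L\gamma^2$, $\Theta_k=\frac2{(k+1)(k+2)}$, and $p_k\equiv\frac1{L\gamma^2}$. Since $\theta_k\alpha_k\le L\gamma^2\le\gamma(2-L\gamma)$, Theorem~\ref{thm:vary} applies. Using $\Theta_{t-1}\le\Theta_k$ for $k<t$, we obtain
\[
    \ebb F(y_t)\le\frac2{t(t+1)}\Big(F(x_1)+\frac{R^2}{L\gamma^2}\Big)+tL\gamma^2\sigma^2.
\]
Finally, $1/(L\gamma^2)\le L+\sigma t^{3/2}/C$ and $tL\gamma^2\sigma^2\le C\sigma/\sqrt t$.
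\end{proof}
For $\sigma=0$ this is WY Corollary 1(i). Their part (ii) is printed with $R^2/C+11C/3$ in the last bracket. However, the final step of its proof multiplies $\sigma t^{3/2}R^2/C$ by $2/(t(t+1))$ and omits the factor $2$. That proof establishes the constant $2R^2/C+11C/3$, which Corollary~\ref{cor} improves.

\begin{remark}\label{rem:credit-cvx}
For $\rho=1$, Lemma~\ref{lem:cvx} is the stochastic form of the step in \citet[proof of Theorem 1(b)]{gl}, with \eqref{eq:coco} used in place of plain convexity at $x^*$. Our addition is to leave the weight on the descent inequality free. For constant parameters, WY apply convexity between $x_k$ and $x_{k-1}$. This produces the term $\ebb\langle g_k,g_{k-1}\rangle$, which they estimate in one way for stochastic gradients and in another for exact ones, and it makes $k=1$ a special case. Applying convexity between $x_k$ and $y_k$ produces no such term.
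\end{remark}

\section{Convergence for Nonconvex Problems}\label{sec:nc}
We now drop convexity and take constant parameters satisfying
\begin{equation}\label{eq:nc-lr}
    0<\alpha=\gamma+\eta\le\frac{1-\beta}{2L},\qquad|\eta|\le\alpha.
\end{equation}
The second condition is automatic in the setting of WY, where $\gamma\ge0$ and $\eta>0$. By \eqref{eq:yv}, the gap $e_k:=x_k-v_k$ equals $\beta(y_k-v_k)$. Lemma~\ref{lem:form} therefore gives
\begin{equation}\label{eq:e}
    v_{k+1}=v_k-\alpha g_k,\qquad e_{k+1}=\beta(e_k+\eta g_k),\qquad v_1=x_1,\quad e_1=0.
\end{equation}
Set
\[
    s:=\frac{L\alpha}{1-\beta}\in\Big(0,\frac12\Big],\qquad\lambda:=\frac s{1-s}\in(0,1],\qquad\nu:=\Big(\alpha+\frac{\lambda\beta^2\eta^2}\alpha\Big)L\sigma^2,
\]
and consider the Lyapunov function
\[
    V_k:=F(v_k)+\frac{\lambda L}2\|e_k\|^2,
\]
which is nonnegative and has $V_1=F(x_1)$.
\begin{lemma}\label{lem:nc}
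Under Assumption~\ref{ass} and \eqref{eq:nc-lr}, we have for every $k\ge1$ that
\begin{equation}\label{eq:nc}
    \ebb_kV_{k+1}\le V_k-\frac\alpha2(Q_k-\nu),\quad\text{where}\quad Q_k:=\|\nabla f(v_k)\|^2+\lambda L^2\|e_k\|^2+(1-s)\|\nabla f(x_k)\|^2.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:nc}]
Let $a:=\nabla f(v_k)$ and $b:=\nabla f(x_k)$. Since $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $\|a-b\|\le L\|e_k\|$, estimate \eqref{eq:step-f} with $(z,\tau)=(v_k,\alpha)$ gives
\begin{equation}\label{eq:nc-f}
    \ebb_kF(v_{k+1})\le F(v_k)-\frac\alpha2\Big(\|a\|^2-L^2\|e_k\|^2+(1-L\alpha)\|b\|^2\Big)+\frac{L\alpha^2}2\sigma^2.
\end{equation}
By \eqref{eq:e}, \eqref{eq:step-norm}, and the convexity of $\|\cdot\|^2$ with weights $\beta$ and $1-\beta$,
\begin{equation}\label{eq:nc-e}
    \ebb_k\|e_{k+1}\|^2\le\|\beta e_k+\beta\eta b\|^2+\beta^2\eta^2\sigma^2\le\beta\|e_k\|^2+\frac{\beta^2\eta^2}{1-\beta}\|b\|^2+\beta^2\eta^2\sigma^2.
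\end{equation}
Add $\lambda L/2$ times \eqref{eq:nc-e} to \eqref{eq:nc-f} and subtract $V_k$. With $L\alpha=s(1-\beta)$, the result is
\[
    \ebb_kV_{k+1}-V_k\le-\frac\alpha2\Big[\|a\|^2+\Big(\frac\lambda s-1\Big)L^2\|e_k\|^2+\Big(1-s(1-\beta)-s\frac{\lambda\beta^2\eta^2}{\alpha^2}\Big)\|b\|^2-\nu\Big].
\]
This gives \eqref{eq:nc}, because $\lambda/s-1=\lambda$ and $\lambda\beta^2\eta^2/\alpha^2\le\beta$.
\end{proof}

Each of the two remaining theorems follows from a lower bound on $Q_k$.
\begin{theorem}\label{thm:nc}
Under Assumption~\ref{ass} and \eqref{eq:nc-lr}, the iterates of \eqref{alg} satisfy, for every $t\ge1$,
\[
    \frac1t\sum_{k=1}^t\ebb\|\nabla f(x_k)\|^2\le\frac{2F(x_1)}{\alpha t}+\nu.
\]
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:nc}]
By smoothness and the Cauchy--Schwarz inequality,
\[
    \|\nabla f(x_k)\|^2\le\big(\|\nabla f(v_k)\|+L\|e_k\|\big)^2\le\frac{\|\nabla f(v_k)\|^2}s+\frac{L^2\|e_k\|^2}{1-s}.
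\]
Multiplying by $s$ shows that $Q_k\ge\|\nabla f(x_k)\|^2$. Take expectations in \eqref{eq:nc}, sum over $k=1,\dots,t$, and use $V_{t+1}\ge0$.
\end{proof}

\begin{remark}[WY Theorem 4]
That theorem assumes $\eta>0$ and $\alpha\le\frac{1-\beta}{3L}$, and its bound is ours with $\nu$ replaced by $\big(\alpha+\frac{\beta^2\eta}{1+\beta}\big)L\sigma^2$. Under these assumptions $s\le\frac13$, so $\lambda\le\frac12\le\frac1{1+\beta}$, and $\eta^2/\alpha\le\eta$. Hence Theorem~\ref{thm:nc} implies it.
\end{remark}

For a linear rate we add the PL condition with constant $\mu>0$:
\begin{equation}\label{eq:pl}
    \|\nabla f(x)\|^2\ge2\mu F(x),\quad\forall x\in\rbb^d.
\end{equation}
Taking $y=x-\nabla f(x)/L$ in \eqref{eq:smooth} gives $\|\nabla f(x)\|^2\le2LF(x)$. Thus $\mu\le L$ unless $f$ is constant, and in that case the next theorem is trivial.
\begin{theorem}\label{thm:pl}
Under Assumption~\ref{ass}, \eqref{eq:nc-lr}, and \eqref{eq:pl}, we have for every $t\ge1$ that
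\[
    \ebb F(v_{t+1})\le(1-\mu\alpha)^tF(x_1)+\frac\nu{2\mu}.
\]
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:pl}]
By \eqref{eq:pl} and $\mu\le L$, we have $Q_k\ge2\mu F(v_k)+\mu\lambda L\|e_k\|^2=2\mu V_k$. So \eqref{eq:nc} gives
\[
    \ebb V_{k+1}\le(1-\mu\alpha)\ebb V_k+\frac{\alpha\nu}2,
\]
where $0<\mu\alpha\le\frac12$. Iterate this inequality and use $F(v_{t+1})\le V_{t+1}$.
\end{proof}

\begin{remark}[WY Theorem 5]
For $k\ge2$, \eqref{eq:yv} gives $v_k=(x_k-\beta x_{k-1}+\beta\gamma g_{k-1})/(1-\beta)$, which is the point WY call $w_k$. Their theorem assumes $\eta>0$ and $\alpha\le\min\big\{\frac{1-\beta}{2L},\frac{1-\beta}{8\beta^2L}\big\}$, and states that
\[
    \ebb F(v_{t+1})\le\Big(1-\frac{\mu\alpha}{18}\Big)^tF(x_1)+\Big(\alpha+\frac{3\beta^2\eta}{1+\beta}\Big)\frac{9L}\mu\sigma^2.
\]
Since $\nu\le(\alpha+\beta^2\eta)L\sigma^2$, Theorem~\ref{thm:pl} implies this, with a noise term at least $18$ times smaller. The restriction $\alpha\le\frac{1-\beta}{8\beta^2L}$ is not needed. For $\beta=0$, our bound is the standard one for SGD \citep[Theorem 4.6]{bcn}.
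\end{remark}

\begin{remark}\label{rem:credit-nc}
The closest earlier argument is that of \citet{ly} for the heavy-ball and Nesterov methods. They use recursions like \eqref{eq:e} and the function $F(v_k)+\|x_k-x_{k-1}\|^2$ for both strongly convex and nonconvex objectives. They work under a weaker noise assumption and aim at almost sure rates. Their proof combines four estimates with two free Young parameters, and it leaves the constants and the admissible step sizes unspecified, so it does not give the bounds of WY. \citet{qmm} use $f(v_k)+\frac{3L}{1-\beta}\|e_k\|^2$ over time windows, and they note that it inherits the \L{}ojasiewicz inequality from $f$. Keeping both $\|\nabla f(v_k)\|^2$ and $\|\nabla f(x_k)\|^2$ in the decrease follows \citet{defazio}, and \eqref{eq:nc-e} is the kind of error recursion used by \citet{sk}.

Our addition is the weight $\lambda=s/(1-s)$, which solves $\lambda/s-1=\lambda$. With this weight the same $\lambda$ appears in $V_k$ and in $Q_k$, and the two lower bounds on $Q_k$ need no further tuning. This replaces WY Lemma 3, the double summation in the proof of WY Theorem 4, and the construction of the history-dependent Lyapunov function in the proof of WY Theorem 5.
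\end{remark}

\section{Conclusion}\label{sec:concl}
The five convergence theorems of \citet{wy} follow from the two SGD estimates \eqref{eq:step-norm} and \eqref{eq:step-f}, each applied once in the convex case and once in the nonconvex case. Choosing the weights with which they are added gives Lemmas~\ref{lem:cvx} and~\ref{lem:nc}, and every theorem is a summation of one of these. The resulting bounds are never weaker than the original ones and hold for larger step sizes. Our nonconvex results still require $\alpha=O((1-\beta)/L)$, and we have not examined whether an equally short argument reaches beyond this range.

\end{document}
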